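# Estimating the Entropy of an Insertion-Only Stream in $O(\varepsilon^{-2}/\log^2(1/\varepsilon)+\log mn)$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the memory needed to approximate the empirical entropy of an insertion-only stream of at most $m$ tokens from a universe of size $n$. Our algorithms know $m$ and $n$, make one pass, succeed with constant probability, and use no random oracle.

Our first result estimates the entropy to additive error $\eta$ in $O(\eta^{-2}+\log mn)$ bits. It yields a $(1\pm\varepsilon)$-approximation of the entropy norm in $O(\varepsilon^{-2}+\log mn)$ bits whenever that norm is at least a constant fraction of the stream length.

Our main result is a $(1\pm\varepsilon)$-approximation of the entropy, on every stream, in $O(\varepsilon^{-2}/\log^2(1/\varepsilon)+\log mn)$ bits. The best previous bound we know of is $O(\varepsilon^{-2}\log m)$ words. Our bound is optimal up to a constant factor when $\varepsilon\le 1/8$, $\log m=\Theta(\log n)$, and its first term is at most $\min\{m,n\}$. In particular, the lower bound of Chakrabarti, Cormode and McGregor is tight in $\varepsilon$, including its logarithmic denominator.

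## 1 Introduction

A streaming algorithm reads tokens $a_1,a_2,\ldots\in[n]$ once and must report a statistic from a small summary. Let $f_i$ be the number of occurrences of item $i$, and let $|f|=\sum_i f_i$. The *empirical entropy* and the *entropy norm* of a nonempty stream are

$$H=\sum_i\frac{f_i}{|f|}\lg\frac{|f|}{f_i},\qquad F_H=\sum_i f_i\lg f_i=|f|\,(\lg|f|-H),\tag{1}$$

where $\lg$ is the binary logarithm.

Chakrabarti, Do Ba and Muthukrishnan [4, Theorem 3.1 and Corollary 3.3] gave a one-pass $(1\pm\varepsilon)$-approximation of $H$ in $\widetilde O(\varepsilon^{-2}m^{2/3})$ space. Chakrabarti, Cormode and McGregor [3] reduced this to $O(\varepsilon^{-2}\log m\,\log mn)$ bits and proved a lower bound of $\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$. We close the gap between these two bounds.

We begin with additive error. We show (see Theorem 2.2) that $H\pm\eta$ can be computed in $O(\eta^{-2}+\log mn)$ bits. By (1), this also approximates $F_H$ when $F_H=\Omega(|f|)$ (see Corollary 2.5).

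We then turn to relative error. We show (see Theorem 3.1) that

$$O\!\left(\frac{1}{\varepsilon^2\log^2(1/\varepsilon)}+\log mn\right)$$

bits suffice, however small $H$ is. This is optimal (see Corollary 3.5) when $\varepsilon\le1/8$, $\log m=\Theta(\log n)$, and the first term is at most $\min\{m,n\}$.

Throughout, the stream is fixed in advance, is arbitrarily ordered, and has no deletions. The algorithm knows $n\ge2$ and an upper bound $m\ge2$ on the length. Working memory and stored random bits both count towards its space.

### 1.1 Background and Motivation

Interest in streaming entropy comes from network monitoring, where a shift in the entropy of traffic can signal an attack and fast memory is scarce [4]. There is also a basic theoretical question. Counting distinct elements takes only $O(\varepsilon^{-2}+\log n)$ bits [14], so the costs of accuracy and of universe size add. In the earlier relative-error algorithms for entropy they multiply. We show that they add for entropy too, and that the cost of accuracy is $o(\varepsilon^{-2})$.

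The reason for the last saving is as follows. Items of probability above $\varepsilon^{1/4}$ are few, so they can be handled in far fewer than $\varepsilon^{-2}$ bits. Each unit of probability on the other items contributes $\Omega(\log(1/\varepsilon))$ to $H$. On that part of the stream we can therefore afford additive error $\varepsilon\log(1/\varepsilon)$. To benefit, we must separate the two parts online. We also need an additive estimator that loses no logarithmic factor of its own.

### 1.2 Related Work and Comparison to Our Work

For relative error on all insertion-only streams, the best earlier bound known to us is that of [3]. Bhuvanagiri and Ganguly [1] and Harvey, Nelson and Onak [11] handle deletions as well. The latter use $\widetilde O(\varepsilon^{-2}\log m)$ words and a random oracle. Feng et al. [9] extend the lower bound of [3] to several passes.

For additive error, Clifford and Cosma [7] showed that entropy is the location parameter of a sketch with maximally skewed $1$-stable weights. Jayaram and Woodruff [12] stored such a sketch approximately. For $m=\mathrm{poly}(n)$ they use $O(\eta^{-2}(\log\log n+\log(1/\eta)))$ bits between updates, plus a random oracle. An additive algorithm with $\widetilde O(\eta^{-2}+\log n)$ bits and few state changes appears in [17]. Theorem 2.2 has no extra factors and needs no oracle. With $\eta=\varepsilon$, the algorithm of [12] gives relative error $\varepsilon$ if $H\ge1$. Even under that promise, its bound exceeds the first term of ours by a factor $\Omega(\log^3(1/\varepsilon))$.

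We borrow several ideas.

- The underlying sketch is that of [7], and rounding stable sketches at random is from [12].
- Our derandomization uses characteristic functions as in [13], universe reduction as in [14], and Nisan's generator [16].
- We remove bias by multilevel Monte Carlo [10]. A similar telescoping is used for norm estimation in [18].
- Section 3 uses sample-and-hold [8], majority voting [2] and approximate counting [15]. Treating a dominant item separately is already central to [3, 4, 11].
- The Gap-Hamming lower bounds are known [3, 12] and are included for completeness. Our logarithmic lower bound adapts the multi-player fooling argument of Chakrabarti and Kale [5].

The new ingredients are a way to store the sketch in $O(1)$ bits per counter on average, and a reduction from relative error $\varepsilon$ to additive error $\Theta(\varepsilon\log(1/\varepsilon))$.

## 2 Estimating the Entropy Norm

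By (1), estimating $F_H$ to within $\eta|f|$ is the same as estimating $H$ to within $\eta$. This section gives an algorithm and a lower bound for that task. For a nonnegative vector $v$, write

$$|v|=\sum_i v_i,\qquad \Phi(v)=\sum_{i:\,v_i>0}v_i\ln\frac{|v|}{v_i}.$$

Thus $\Phi(f)=|f|H\ln2$.

### 2.1 Upper Bound

Our basic estimator is a random linear form in the frequencies, whose distribution is shifted by an amount that reveals $\Phi$. The following lemma generates its coefficients from a short seed. Put $\psi(x)=\exp(-\pi x/2+\mathrm i\,x\ln(1/x))$.

**Lemma 2.1.** *Let $K\ge\lg n$ be a sufficiently large power of two, and let $B=K^{130}$. There is a random vector $Z\in(B^{-1}\mathbb Z_{\ge0})^n$ with $\mathrm E[Z_i]\le4K$, each coordinate computable in $O(K)$ space from a common seed of $O(K)$ bits, with the following property. For a nonzero vector $u\ge0$, put $\ell=|u|$ and $\nu(u)=\Phi(u)+\ell\ln B$. Then*

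$$\left|\mathrm E\,e^{\mathrm i\theta(\langle u,Z\rangle-\nu(u))}-\psi(\theta\ell)\right|\le K^{-64}\qquad(0<\theta\le1/\ell),\tag{2}$$

$$\Pr\big[\,|\langle u,Z\rangle-\nu(u)|\ge z\,\big]\le4\ell/z+2K^{-64}\qquad(z>0).\tag{3}$$

*Proof.* Let $P$ be the least power of two that is at least $n^2B^4$. Let $\alpha$ range over $[n]\times[B^2]$. We use three independent families of random variables.

- $W_\alpha=\lfloor P/V_\alpha\rfloor$, where the $V_\alpha$ are pairwise independent and uniform in $[P]$.
- $h(\alpha)$, pairwise independent and uniform in $[B^2]$.
- $\xi_1,\ldots,\xi_{B^2}$, where $\xi_r$ indicates that the $r$th block of $\lg B$ bits from Nisan's generator is all zero.

We use Nisan's theorem [16] in this form. With seed length and working space $O(\log^2B)$, one can generate $B^2\lg B$ bits that fool every read-once branching program of width $2B^3$, reading them in order, with error at most $1/B$.

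Define

$$Z_i=\frac1B\sum_{c\le B^2}\xi_{h(i,c)}W_{(i,c)}.$$

The seed and the working space take $O(\log n+\log^2K)=O(K)$ bits. Since $\mathrm E\,W_\alpha\le1+\ln P\le2K$ and $\mathrm E\,\xi_r\le2/B$, we have $\mathrm E\,Z_i\le4K$.

Let $v=\theta u$, so $|v|\le1$. Set

$$x_{(i,c)}=v_i/B,\qquad y_r=\sum_{h(\alpha)=r}x_\alpha W_\alpha,\qquad \beta_r=e^{\mathrm iy_r}-1,\qquad \gamma_\alpha=e^{\mathrm ix_\alpha W_\alpha}-1.$$

Then $\langle v,Z\rangle=\sum_r\xi_ry_r$ and $\sum_r\mathrm E|\beta_r|\le\sum_\alpha\mathrm E|\gamma_\alpha|\le2KB$. We approximate $\mathrm E\,e^{\mathrm i\langle v,Z\rangle}$ in four steps.

First, fix $W$ and $h$. Rounding every $y_r$ to a multiple of $2\pi/B^3$ changes $\sum_r\xi_ry_r$ by $O(1/B)$. A program of width $2B^3$ computes the rounded sum modulo $2\pi$. At a cost of $O(1/B)$ we may therefore treat the $\xi_r$ as independent with mean $1/B$. The conditional expectation is then $\prod_r(1+\beta_r/B)$. Both $1+\beta_r/B$ and $e^{\beta_r/B}$ have modulus at most $1$. So the product differs from $\exp(\sum_r\beta_r/B)$ by at most $\sum_r|\beta_r|^2/B^2$, which has mean $O(K/B)$.

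Second, induction on the number of factors in $1+\beta_r=\prod_{h(\alpha)=r}(1+\gamma_\alpha)$ gives

$$\Big|\beta_r-\sum_{h(\alpha)=r}\gamma_\alpha\Big|\le\sum_{\alpha<\alpha':\ h(\alpha)=h(\alpha')=r}|\gamma_\alpha||\gamma_{\alpha'}|.$$

By pairwise independence, $\mathrm E\,\big|\sum_r\beta_r-\sum_\alpha\gamma_\alpha\big|/B\le(2KB)^2/B^3=4K^2/B$.

Third, $\sum_\alpha\gamma_\alpha/B$ has variance at most $B^{-2}\sum_\alpha\mathrm E|\gamma_\alpha|^2\le4K/B$.

Fourth, we compute its mean. Since $\Pr[W_\alpha\ge j]=\lfloor P/j\rfloor/P$, the law of $W_\alpha$ is within $\ell_1$-distance $3/\sqrt P$ of the law $\Pr[W^*=j]=1/(j(j+1))$, $j\ge1$. Replacing each $W_\alpha$ by $W^*$ changes the mean by at most $3nB/\sqrt P\le3/B$. Summing the power series gives, for $0<x\le1/B$,

$$\mathrm E\,e^{\mathrm ixW^*}-1=(e^{-\mathrm ix}-1)\ln(1-e^{\mathrm ix})=-\frac{\pi x}2+\mathrm i\,x\ln\frac1x+O\!\left(x^2\ln\frac1x\right).$$

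Hence the mean is within $O(B^{-1}\ln B)$ of

$$-\frac\pi2|v|+\mathrm i\sum_iv_i\ln\frac B{v_i}\;=\;\mathrm i\theta\nu(u)-\frac\pi2\theta\ell+\mathrm i\,\theta\ell\ln\frac1{\theta\ell}.$$

All the exponents above lie in the closed left half-plane, where $\exp$ is $1$-Lipschitz. The total error is thus $O(K^2/B+\sqrt{K/B})\le K^{-64}$, which proves (2).

Inequality (3) is trivial for $z<2\ell$. Otherwise apply the standard bound $\Pr[|X|\ge z]\le z\int_0^{2/z}(1-\mathrm E\cos\theta X)\,d\theta$, together with (2) and

$$1-\operatorname{Re}\psi(x)\le\frac{\pi x}2+\frac{(x\ln x)^2}2\le2x\qquad(0<x\le1).\qquad\square$$

We would like to keep $K$ of these linear forms in $O(K)$ bits altogether. Rounding every increment to constant precision adds too much variance, because the increments are large in total compared with the spread of the form. So we split time into nested windows and subtract from each window a centre common to all the forms. Most forms then report zero for most windows. A small random subset corrects for what is dropped.

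**Parameters.** Let $w_0$ be a sufficiently large constant power of two. Let $K$ be the least power of two that is at least $c_0(\eta^{-2}+\lg mn)$, where $c_0$ is sufficiently large in terms of $w_0$. Put

$$w_{d+1}=w_d^2,\qquad\lambda_d=\lg w_d,\qquad K_d=\lceil K/\lambda_d^3\rceil.$$

Let $D\ge1$ be least with $w_D\ge K$, so that $w_D<K^2$.

We use $K$ *counters*, each with its own vector $Z$ from Lemma 2.1. Their seeds are the values of a random polynomial of degree at most $32$ over a field of size $2^{O(K)}$, and so are $33$-wise independent. We also use $65$ *references*, whose seeds are independent of each other and of the counters. For each reference we keep the running total $\sum_tZ_{a_t}$ exactly.

**Instances and windows.** Repeat every token $w_D^{32}$ times, which leaves $H$ unchanged. Let $L$ be the resulting length, which is not known in advance. For each power of two $M\ge w_D^{32}$, *instance $M$* starts after position $M/w_D^{32}$. It is discarded if the stream goes past position $M/w_0$. All instances share the seeds and the reference totals.

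When the stream ends, we keep only the *final* instance, the one with $M/(2w_0)<L\le M/w_0$. We pad its input to length $M$ with blanks. The positions before an instance starts also count as blank.

At level $d\in\{0,\ldots,D\}$, an instance divides $[M]$ into $w_d^{32}$ equal *windows*. The windows of level $D$ are *leaves*. A window of level $d<D$ has $w_d^{32}$ children. For a window $I$, let $u_I$ be the frequency vector of its nonblank positions divided by $M$, so $|u_I|\le w_d^{-32}$. Put $\nu_I=\nu(u_I)$, with $\nu(0)=0$. For any counter or reference, put $S_I=\langle u_I,Z\rangle$.

**Centres.** Registers hold values modulo $1$. Write $\bar x\in[-1/2,1/2)$ for the representative of $x$, and put $\|x\|=|\bar x|$ and $e(x)=e^{2\pi\mathrm ix}$.

When a non-leaf window $I$ of level $d$ opens, record each reference total divided by $M$, modulo $1$, to $32\lambda_d$ binary digits. For the first window of a level, do this when the instance starts. When $I$ closes, the records give each reference's $S_I$ modulo $1$ to within $w_d^{-32}$. The *centre* $\mu_I$ is the least multiple of $w_d^{-32}$ in $[0,1)$ that is within $\|\cdot\|$-distance $w_d^{-31}$ of at least $33$ of these values. If there is none, or if $I$ is a leaf, then $\mu_I=0$.

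**Reports.** Let $R_\rho(x)$ round the real number $x$ to an adjacent multiple of $\rho$, without bias and with fresh coins. Then

$$\mathrm E|R_\rho(x)|=|x|,\qquad\operatorname{Var}R_\rho(x)\le\rho\min\{\rho,|x|\},\qquad\Pr[R_\rho(x)\ne0]\le|x|/\rho.\tag{4}$$

> **Algorithm 1: Report $Y_I$ of one counter for a window $I$ of level $d$**
>
> 1. Put $w=w_d$ and $C=0$.
> 2. If $I$ is a leaf, add $R_{w^{-24}}(Z_{a_t}/M)$ to $C$ for each nonblank $t\in I$, and **return** $Y_I=C$.
> 3. Otherwise, when the first child closes, draw a flag $\chi\in\{0,1\}$ with $\Pr[\chi=1]=w^{-2}$.
> 4. As each child $J$ closes, add $R_{w^{-24}}(\overline{Y_J})$ to $C$. If $\chi=1$, also maintain $\sum_JY_J$ exactly, modulo $1$.
> 5. When $I$ closes, let $A=C$ if $\|C\|>w^{-20}$, and $A=0$ otherwise.
> 6. With $X=\sum_J(Y_J+\mu_J)-\mu_I$, **return** $Y_I=A+\chi\,R_{w^{-32}}\big(w^2\,\overline{X-A}\big)$.

The value $X$ needs to be computed only when $\chi=1$. At each level an instance stores only the counters with $C\not\equiv0$ or $\chi=1$. It *aborts* if there are more than $K_d$ of them at level $d$.

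For each counter $j\le K_d$, the instance also keeps $T_{d,j}=\sum_I(Y_I+\mu_I)$ modulo $1$, summed over the windows of level $d$. The final instance computes

$$\hat\varphi=\frac1{K_0}\sum_{j\le K_0}e(T_{0,j})+\sum_{d=1}^D\frac1{K_d}\sum_{j\le K_d}\big(e(T_{d,j})-e(T_{d-1,j})\big).\tag{5}$$

Let $\ell=L/M$. Among the reals $y$ for which $e(y)$ has the same argument as $\hat\varphi/\psi(2\pi\ell)$, let $\hat\nu$ be the one nearest to the first reference total divided by $M$. The output is $(\hat\nu/\ell-\ln B)/\ln2$.

**Theorem 2.2.** *For every $\eta\in(0,1)$, this one-pass algorithm uses $O(\eta^{-2}+\log mn)$ bits in the worst case. With probability at least $0.99$, its output is within $\eta$ of $H$.*

The proof rests on two lemmas about the final instance, which we analyze with aborting switched off. The implicit constants in their proofs do not depend on $w_0$.

**Lemma 2.3.** *With probability $1-O(1/w_0)$, every window $I$ of every level $d<D$ satisfies $\|\mu_I-\nu_I\|\le2w_d^{-31}$.*

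*Proof.* Let $w=w_d$. Call a reference good for $I$ if $|S_I-\nu_I|<w^{-31}/2$. By (3), each reference is bad with probability $O(1/w)$. So at least $33$ are good, except with probability $O(w^{-33})$.

In that case the multiple of $w^{-32}$ nearest to $\nu_I$, taken modulo $1$, qualifies as a centre. Since $33+33>65$, every qualifying point is within $w^{-31}$ of the value recorded for some good reference. It is therefore within $2w^{-31}$ of $\nu_I$. A union bound over all windows gives failure probability $\sum_dO(1/w_d)=O(1/w_0)$. $\square$

From now on, fix reference seeds for which the conclusion of Lemma 2.3 holds. All centres are then constants. Call a counter *active* in $I$ if it has $\chi=1$ or $C\not\equiv0$ at any time while computing $Y_I$.

**Lemma 2.4.** *Fix a counter and a window $I$ of level $d$, and let $w=w_d$. There is a real random variable $N_I$, determined by the counter's vector $Z$ and its coins for $I$ and the descendants of $I$, such that*

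$$Y_I+\mu_I\equiv S_I+N_I\pmod1,\qquad\mathrm E[N_I\mid Z]=0,\qquad\mathrm E\,N_I^2\le w^{-48}.$$

*Moreover $\mathrm E\|Y_I\|\le w^{-30}$, and the counter is active in $I$ with probability at most $2w^{-2}$.*

*Proof.* We use induction from the leaves. In a leaf the increments are nonnegative, and their expected sum is at most $4Kw^{-32}\le w^{-30}$. Let $N_I$ be the sum of the rounding errors. By (4), $\mathrm E\,N_I^2\le w^{-54}$ and $\mathrm E\|Y_I\|\le w^{-30}$, and the counter is active with probability at most $w^{-6}$.

Now let $I$ have $w^{32}$ children $J$, each with parameter $w^2$. Given $Z$, the $N_J$ are independent and have mean zero. With $N'=\sum_JN_J$, the induction hypothesis gives

$$\mathrm E\,N'^2\le w^{-64},\qquad\sum_J\mathrm E\|Y_J\|\le w^{-28}.\tag{6}$$

By (4) and (6), the counter is active with probability at most $w^{-2}+w^{24}w^{-28}\le2w^{-2}$.

Integrating (3) over $z\le1/2$ and using $K^{-64}\le w^{-32}$ gives $\mathrm E\|S_I-\nu_I\|=O(w^{-32}\log w)$. Since $X\equiv S_I-\mu_I+N'$, Lemma 2.3 and (6) yield

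$$\mathrm E\|X\|=O(w^{-31}).\tag{7}$$

The number $\kappa=\sum_J\mu_J-\mu_I$ is a constant, and it is congruent to $X-\sum_JY_J$. So $\|\kappa\|=O(w^{-28})$ by (6) and (7). Also, $C-X+\kappa$ is congruent to the sum of the rounding errors in line 4. That sum has second moment at most $w^{-24}w^{-28}$. Hence $\zeta=\|C-X\|$ satisfies

$$\mathrm E\,\zeta^2=O(w^{-52}).\tag{8}$$

With $\tau=w^{-20}$, we claim that always

$$\|A\|\le2\|X\|+4\zeta^2/\tau,\qquad\|X-A\|^2\le2\tau\|X\|+4\zeta^2.\tag{9}$$

Suppose $\|C\|>\tau$. Then $\|X-A\|=\zeta$. Further, either $\|C\|\le2\|X\|$, or $\zeta>\|C\|/2>\tau/2$ and so $\|C\|<4\zeta^2/\tau$. Suppose instead that $\|C\|\le\tau$. Then $A=0$, and either $\|X\|\le2\tau$ or $\zeta\ge\|X\|/2$. This proves (9). From (7)–(9),

$$\mathrm E\|A\|=O(w^{-31}),\qquad\mathrm E\|X-A\|^2=O(w^{-51}).$$

Put

$$N''=\chi\,R_{w^{-32}}\big(w^2\,\overline{X-A}\big)-\overline{X-A},\qquad N_I=N'+N''.$$

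Then $Y_I\equiv X+N''$, which is the required congruence. The flag $\chi$ is independent of $Z$, of the children's coins, and of $C$. Conditioned on these, $N''$ has mean zero and second moment at most $w^2\|X-A\|^2+w^{-64}$. Therefore $\mathrm E[N_I\mid Z]=0$ and $\mathrm E\,N_I^2=O(w^{-49})$. Finally, by (4),

$$\mathrm E\|Y_I\|\le\mathrm E\|A\|+\mathrm E\|X-A\|\le2\,\mathrm E\|A\|+\mathrm E\|X\|=O(w^{-31}).$$

Both estimates have a factor of $w$ to spare, so the induction closes when $w_0$ is large. $\square$

*Proof of Theorem 2.2.* We bound the space, the probability of aborting, and the error.

SPACE: The seeds, the clock and the reference totals take $O(K)$ bits. Only $O(\log K)$ instances are alive at once. Their records and sums of centres take $O(\sum_d\lambda_d)=O(\log K)$ bits per instance.

Every counter register of level $d$ is a multiple of $w_d^{-64}$ modulo $1$, so it takes $O(\lambda_d)$ bits. We list the stored counters in increasing order and encode the gaps between their indices, in $O(K_d\log(2K/K_d))$ bits. Thus level $d$ of one instance, including the $T_{d,j}$, takes $O(K_d\lambda_d)=O(K/\lambda_d^2)$ bits. An update scans the old lists and writes new ones, which costs a constant factor.

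An instance needs no lists at level $d$ before position $M/w_d^{64}$. For $d<D$, this is when the first window of level $d+1$ closes. For $d=D$, the instance has not yet started. So at time $t$, lists of level $d$ exist only for $t\le M\le tw_d^{64}$, which is at most $64\lambda_d+1$ instances. The total is $\sum_dO(K/\lambda_d)=O(K)$, since $\lambda_d$ doubles at each level.

ABORTING: With the references fixed, the executions of the counters are $33$-wise independent. Consider a window of level $d$, and note that $K_d\ge66$. Apply Markov's inequality to the number of $33$-element sets of active counters. More than $K_d$ counters are active with probability at most

$$\binom K{33}(2w_d^{-2})^{33}\Big/\binom{K_d}{33}\le(4\lambda_d^3w_d^{-2})^{33}\le w_d^{-33}.$$

By a union bound, the final instance aborts with probability $O(1/w_0)$. The other instances do not affect the output.

ERROR: Let $u$ be the frequency vector of the whole repeated stream divided by $M$, so that $|u|=\ell$ and $\nu(u)=\ell(H\ln2+\ln B)$. For a counter $j$, let $S=\langle u,Z\rangle$, and let $S'$ be the same sum without the positions of the first leaf. Then $\mathrm E|S-S'|\le4Kw_D^{-32}$. Given $Z$, the variables $N_I$ of one level are independent with mean zero, so Lemma 2.4 gives

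$$\mathrm E\|T_{d,j}-S'\|^2\le w_d^{32}w_d^{-48}=w_d^{-16}.$$

The counters are identically distributed, so the mean of (5) telescopes to $\mathrm E\,e(T_{D,1})$. This is within $O(K^{-8})$ of $\mathrm E\,e(S)$. By (2) with $\theta=2\pi\le1/\ell$, it is also within $O(K^{-8})$ of $e(\nu(u))\psi(2\pi\ell)$.

By pairwise independence within each average and Minkowski's inequality across averages, the standard deviation of (5) is at most

$$K_0^{-1/2}+\sum_{d\ge1}O\big(w_{d-1}^{-8}K_d^{-1/2}\big)=O\big(\lambda_0^{3/2}K^{-1/2}\big).$$

We have $|\psi(2\pi\ell)|\ge1/2$. By Chebyshev's inequality, with probability $0.999$ the argument of $\hat\varphi/\psi(2\pi\ell)$ determines $\nu(u)$ modulo $1$ to within $O(\lambda_0^{3/2}K^{-1/2})$.

Now undo the conditioning on the references. By (3), the first reference total divided by $M$ is within $1/4$ of $\nu(u)$, except with probability $O(1/w_0)$. So with probability $0.999-O(1/w_0)\ge0.99$, the final instance does not abort and $|\hat\nu-\nu(u)|=O(\lambda_0^{3/2}K^{-1/2})$. As $\ell>1/(2w_0)$, the output then has error at most $\eta/2$ when $c_0$ is large. Doing the final arithmetic to $O(\log K)$ binary places adds at most $\eta/2$. $\square$

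**Corollary 2.5.** *Given $\Delta\ge1$ and the promise $F_H\ge|f|/\Delta$, one pass and $O(\Delta^2\varepsilon^{-2}+\log mn)$ bits suffice for a $(1\pm\varepsilon)$-approximation of $F_H$ with probability $0.99$. If the stream has at most $|f|/2$ distinct items, one may take $\Delta=1$.*

*Proof.* Use (1) with $\eta=\varepsilon/\Delta$. With at most $|f|/2$ distinct items, $H\le\lg|f|-1$ and so $F_H\ge|f|$. $\square$

**Remark.** For constant $\Delta$, this improves the $O(\Delta\varepsilon^{-2}\log m\log mn)$ bound of [4, Theorem 2.2]. For large $\Delta$, that bound is the better one.

### 2.2 Lower Bound

We use two families of hard streams, both here and in Section 3. All frequencies in them are even, so they have at most $|f|/2$ distinct items.

The first comes from the Gap-Hamming problem. Alice and Bob hold $x,y\in\{0,1\}^N$ at Hamming distance $\rho$, and must distinguish $\rho\le N/2-\sqrt N$ from $\rho\ge N/2+\sqrt N$. Doing so with probability $2/3$ needs $\Omega(N)$ bits of communication [6]. Alice streams every pair $(i,x_i)$ twice and sends the memory state. Bob then streams every pair $(i,y_i)$ twice. This stream has length $4N$ and universe size $2N$, and

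$$H=\lg N+\rho/N,\qquad F_H=8N-4\rho.\tag{10}$$

The second family accounts for the logarithmic term.

**Lemma 2.6.** *Let $t\ge8$ be a power of two and $q=t^3$. Consider streams of length $2qt$ over $q^2$ items, with even frequencies. A one-pass algorithm that distinguishes $H=\lg q$ from $H\ge\frac43\lg q-1$ on such streams, with probability $2/3$, needs more than $t/2$ memory states.*

*Proof.* A *block* lists, twice each, the $q$ points on the graph of a polynomial of degree less than $t^2$ over $\mathbb F_q$. There are $q^{t^2}$ blocks. One block repeated $t$ times has entropy $\lg q$. Distinct graphs share fewer than $t^2$ points, so a sequence of $t$ distinct blocks has

$$\sum_i(f_i/|f|)^2\le\frac{tq+t^4}{(tq)^2}=2q^{-4/3}.$$

By Jensen's inequality, its entropy is at least $\frac43\lg q-1$.

Suppose the algorithm has at most $t/2$ states. Let $\pi_j^A$ be its state distribution after $j$ copies of block $A$. The *signature* of $A$ consists of $\pi_1^A,\ldots,\pi_t^A$, with every probability rounded down to a multiple of $1/(5t^2)$. There are at most $(5t^2+1)^{t^2/2}\le q^{t^2/2}$ signatures. So some $t$ distinct blocks $A_1,\ldots,A_t$ share one, and for each $j$ their distributions $\pi_j$ are pairwise within $\ell_1$-distance $1/(10t)$.

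Reading a block applies a stochastic matrix, which cannot increase $\ell_1$-distance. By induction, the distribution after $A_1\cdots A_j$ is within $j/(10t)$ of $\pi_j^{A_j}$. For $j=t$ the distance is at most $1/10$, but correctness requires at least $2/3$. $\square$

**Theorem 2.7.** *Let $\varepsilon\le1/8$, and let $\min\{m,n\}$ be sufficiently large. Each of the following one-pass tasks, with success probability $2/3$, needs $\Omega(\min\{\varepsilon^{-2},m,n\}+\log\min\{m,n\})$ bits, even on streams with at most $|f|/2$ distinct items:*

1. *estimating $H$ to additive error $\varepsilon$;*
2. *estimating $F_H$ to relative error $\varepsilon$.*

*Proof.* Take $N=\lfloor\min\{\varepsilon^{-2},m,n\}/16\rfloor$. By (10), either estimate determines $\rho$ to within $2\varepsilon N<\sqrt N$. This gives the first term.

For the second, take the largest $q$ in Lemma 2.6 with $2q^2\le\min\{m,n\}$. The two cases there differ in $H$ by at least $\lg t-1$. They have $F_H=2qt\lg(2t)$ and $F_H\le4qt$, respectively. Either estimate tells them apart. $\square$

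## 3 Estimating the Empirical Entropy

We now approximate $H$, or equivalently $\Phi(f)$, to relative error $\varepsilon$. The plan is to withhold most occurrences of frequent items from the algorithm of Section 2, and to account for them with a small hash table.

We use four properties of $\Phi$. Put $k=|f|-\max_if_i$.

- **(P1)** $\Phi$ is homogeneous of degree one. It is nondecreasing in every coordinate, because $\partial\Phi/\partial v_i=\ln(|v|/v_i)$. So a relative error of $\varepsilon$ in each coordinate causes a relative error of at most $\varepsilon$ in $\Phi$.
- **(P2)** Among frequency vectors of total at most $m$, adding one token raises $\Phi$ by at most $\int_0^1\ln(m/x)\,dx=1+\ln m$.
- **(P3)** Partition the items into buckets. Let $F$ be the vector of bucket totals, and let $f|_b$ be the restriction of $f$ to bucket $b$. The chain rule gives $\Phi(f)=\Phi(F)+\sum_b\Phi(f|_b)$.
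- **(P4)** $\Phi(f)\ge k\ln2$, because all items but one most frequent item have $f_i\le|f|/2$.

We describe an algorithm with relative error $O(\varepsilon)$, and rescale $\varepsilon$ at the end. Let $s$ be the least power of two that is at least $\varepsilon^{-1/2}$. Let $r=\lceil\lg((1+\ln m)/\varepsilon)\rceil$, and let $Q$ be the least power of two that is at least $10^9r^2\varepsilon^{-3/2}$. Choose a pairwise independent hash function $h:[n]\to[Q]$. The algorithm has three components, which use independent randomness.

The first (A1) is a filter. It runs the Boyer–Moore majority algorithm [2] and counts the cancellations $\kappa_t$ among the first $t$ tokens. That algorithm splits the prefix into $\kappa_t$ pairs of unequal tokens and a remainder of equal tokens. So if $k_t$ denotes the value of $k$ for the prefix, then

$$\kappa_t\le k_t\le2\kappa_t.\tag{11}$$

Token $t$ belongs to *phase* $\lfloor\lg(1+\kappa_t)\rfloor$. The phases depend only on the input. The filter also keeps one mark bit per bucket.

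The second (A2) keeps two approximate counters [15] per bucket. One counts all tokens in the bucket, and the other counts those that pass the filter. Let $a$ be the largest power of two not exceeding $\varepsilon^2/(100Q)$. To increment a counter of value $c$, let $\sigma$ be the largest power of two not exceeding $\max\{1,ac\}$, and add $\sigma$ with probability $1/\sigma$. A counter stops if it exceeds $2m$.

The third (A3) is the algorithm of Theorem 2.2 with $\eta=\varepsilon\ln(1/\varepsilon)$, run on the tokens that pass.

Let $g$ be the frequency vector of the tokens that pass. Let $F$ and $G$ be the bucket totals of $f$ and $g$, and let $\hat F$ and $\hat G$ be their estimates in A2. We count $|f|$ and $|g|$ exactly.

> **Algorithm 2: Entropy with relative error**
>
> For each token $a_t$:
> 1. Update $\kappa_t$ and the phase $p$. If the phase has changed, clear all marks.
> 2. With probability $\min\{1,s/2^p\}$, *sample* the token and mark bucket $b=h(a_t)$.
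> 3. Increment $\hat F_b$.
> 4. If $b$ is unmarked, the token *passes*: increment $\hat G_b$ and feed $a_t$ to A3.
>
> At the end:
>
> 5. If there were no cancellations, **return** $0$.
> 6. Let $\hat H_g$ be the output of A3, or $0$ if $g=0$. Put $\hat\Phi=\Phi(\hat F)-\Phi(\hat G)+|g|\hat H_g\ln2$.
> 7. **Return** $\hat\Phi/(|f|\ln2)$.

**Theorem 3.1.** *Let $\varepsilon\in(0,1/2]$, and run Algorithm 2 with $\varepsilon$ divided by a suitable absolute constant. It makes one pass and uses*

$$O\!\left(\frac1{\varepsilon^2\log^2(1/\varepsilon)}+\log mn\right)$$

*bits in the worst case. On every nonempty insertion-only stream of at most $m$ tokens from $[n]$, its output $\hat H$ satisfies $|\hat H-H|\le\varepsilon H$ with probability at least $0.9$.*

**Remark.** The median of $O(\log(1/\delta))$ independent runs fails with probability at most $\delta$. This is the same dependence on $\delta$ as in [3, 4].

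If $k=0$, then line 5 returns the exact answer. So assume $k\ge1$. By (11), the last phase $p^*$ satisfies $2^{p^*}\le1+k\le2k$. We need two lemmas. The first says that few tokens pass.

**Lemma 3.2.** $\mathrm E|g|\le14\,\Phi(f)/\ln s$.

*Proof.* Within phase $p$, an occurrence of item $i$ can pass only if it precedes the first sampled occurrence of $i$ in that phase. The expected number of such occurrences is at most $2^p/s$. Summing over $p\le p^*$ gives $\mathrm E\,g_i\le\min\{f_i,4k/s\}$.

An item with $f_i\le k/\sqrt s$ contributes at least $\frac12f_i\ln s$ to $\Phi(f)$. These items therefore have total frequency at most $2\Phi(f)/\ln s$. There are at most $1+\sqrt s$ other items, and they contribute at most $8k/\sqrt s$ to $\mathrm E|g|$. Now use (P4) and $\sqrt s\ge\ln s$. $\square$

The second lemma says that the bucket totals capture almost all of the effect of withholding tokens. By (P3),

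$$\Phi(f)=\Phi(F)-\Phi(G)+\Phi(g)+\mathcal R,\qquad\mathcal R=\sum_b\big(\Phi(f|_b)-\Phi(g|_b)\big).\tag{12}$$

**Lemma 3.3.** *With probability at least $0.97$, we have $0\le\mathcal R\le O(\varepsilon)\,\Phi(f)$.*

*Proof.* Every term of $\mathcal R$ is nonnegative, by (P1). Call a token *early* if its phase is at most $p^*-r$. The early tokens form a prefix. Let $J$ be the set consisting of

- all items sampled after this prefix,
- a most frequent item of the whole stream, and
- a most frequent item of the prefix, if it is nonempty.

Sampling does not look at the marks, so $J$ is independent of $h$.

By (11), all but at most $2^{p+2}$ tokens of phase $p$ are copies of one item. The expected number of distinct items sampled in a phase is thus at most $1+4s$. Hence $\mathrm E|J|\le7rs$, and $|J|\le700rs$ with probability $0.99$. Fix such a $J$. By the choice of $Q$, we have $|J|/Q\le\varepsilon$, and $h$ is injective on $J$ with probability at least $1-|J|^2/Q\ge0.99$.

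Consider first the buckets outside $h(J)$. They are never marked after the early prefix. So every token withheld from them is early and differs from the chosen most frequent item of the prefix. By (11), there are at most $2^{p^*-r+2}\le8k2^{-r}$ such tokens. By (P2), these buckets contribute at most $8k2^{-r}(1+\ln m)\le8\varepsilon k$ to $\mathcal R$.

Now suppose $h$ is injective on $J$, and consider $b=h(i)$ with $i\in J$. Since $f_i\ln(F_b/f_i)\le F_b-f_i$,

$$\Phi(f|_b)\le\sum_{j\notin J:\ h(j)=b}f_j\left(1+\ln\frac{|f|}{f_j}\right).$$

Sum the right side over $b\in h(J)$. Each $j\notin J$ lands in $h(J)$ with probability at most $|J|/Q$, and $\sum_{j\notin J}f_j\le k$. So the sum has expectation at most $\varepsilon(k+\Phi(f))$ over $h$. With probability $0.99$ it is at most $100$ times this. A union bound and (P4) complete the proof. $\square$

*Proof of Theorem 3.1.* We bound the error and then the space.

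ERROR: Ignore the stopping rule of A2 for the moment. Each increment has conditional mean $1$ and conditional variance $\sigma-1\le ac$. After $N$ increments, a counter therefore has mean $N$ and variance at most $aN^2/2$. By Chebyshev's inequality and a union bound, all $2Q$ counters have relative error at most $\varepsilon$ with probability $0.99$. In that event none of them stops. By (P1) and (P3), $\Phi(G)\le\Phi(F)\le\Phi(f)$. So, by (P1), $\Phi(\hat F)$ and $\Phi(\hat G)$ each have error at most $\varepsilon\Phi(f)$.

The input of A3 is independent of the randomness of A3. By Theorem 2.2, with probability $0.99$,

$$\big|\,|g|\hat H_g\ln2-\Phi(g)\big|\le\eta|g|.$$

By Lemma 3.2 and $\ln s\ge\frac12\ln(1/\varepsilon)$, with probability $0.99$,

$$\eta|g|\le\varepsilon\ln(1/\varepsilon)\cdot\frac{2800\,\Phi(f)}{\ln(1/\varepsilon)}=O(\varepsilon)\,\Phi(f).$$

Together with (12) and Lemma 3.3, these bounds give $|\hat\Phi-\Phi(f)|=O(\varepsilon)\Phi(f)$ with probability at least $0.94$. Since $\Phi(f)\ge\ln2$, it is enough to do the final arithmetic with $O(\log(m/\varepsilon))$ bits.

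SPACE: The hash function, the majority algorithm and the exact counts take $O(\log mnQ)$ bits. By Theorem 2.2, A3 takes $O(\varepsilon^{-2}/\log^2(1/\varepsilon)+\log mn)$ bits.

The value of a counter in A2 is always a multiple of its current $\sigma$, and is less than $2\sigma/a$. It can therefore be stored in $O(\log(1/a)+\log\log m)=O(r)$ bits. So A2 and the marks take

$$O(Qr)=O\big(\varepsilon^{-3/2}\log^3(1/\varepsilon)+\varepsilon^{-3/2}(\log\log m)^3\big)$$

bits. The first term is within the claimed bound. By Young's inequality, the second is at most $\varepsilon^{-7/4}+(\log\log m)^{21}$, which is also within it. Dividing $\varepsilon$ by a constant changes the bound by only a constant factor. $\square$

The streams of Section 2.2 show that both terms are needed. The first term below is the bound of [3].

**Theorem 3.4.** *Let $\varepsilon\le1/8$, and let $\min\{m,n\}$ be sufficiently large. A one-pass algorithm that gives a $(1\pm\varepsilon)$-approximation of $H$ with probability $2/3$ needs*

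$$\Omega\!\left(\min\left\{\frac1{\varepsilon^2\lg^2(1/\varepsilon)},\,m,\,n\right\}+\log\min\{m,n\}\right)\ \text{bits}.$$

*Proof.* Let $N$ be the integer part of one sixteenth of the first minimum. If $N\ge1$, then $\varepsilon(\lg N+1)<1/\sqrt N$, so by (10) the algorithm solves Gap-Hamming on $N$ bits. This gives the first term.

For large $q$ we have $\frac98\lg q<\frac78\left(\frac43\lg q-1\right)$, so the algorithm also separates the two cases of Lemma 2.6. Taking the largest $q$ with $2q^2\le\min\{m,n\}$ gives the second term. $\square$

**Corollary 3.5.** *Suppose $\varepsilon\le1/8$, $\log m=\Theta(\log n)$, and $\varepsilon^{-2}/\lg^2(1/\varepsilon)\le\min\{m,n\}$. Then the one-pass space complexity of $(1\pm\varepsilon)$-approximating the entropy of an insertion-only stream, with probability $2/3$, is*

$$\Theta\!\left(\frac1{\varepsilon^2\log^2(1/\varepsilon)}+\log n\right)\ \text{bits}.$$

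## 4 Conclusions

Under the conditions of Corollary 3.5, the one-pass space complexity of approximating entropy on insertion-only streams is now known up to a constant factor. If in addition $\varepsilon^{-2}\le\min\{m,n\}$, then additive error $\varepsilon$ has complexity $\Theta(\varepsilon^{-2}+\log n)$. So does relative error for the entropy norm on streams with at most $|f|/2$ distinct items.

Our results concern space only. The constants and the polynomial update time in Section 2 are very large, and a practical algorithm with the same space bound would be valuable. We have also not determined the optimal dependence on the failure probability, or on $m$ when it is superpolynomial in $n$.

## References

[1] L. Bhuvanagiri and S. Ganguly. Estimating entropy over data streams. *ESA*, 2006.

[2] R. Boyer and J. Moore. MJRTY — a fast majority vote algorithm. Technical Report ICSCA-CMP-32, University of Texas at Austin, 1982.

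[3] A. Chakrabarti, G. Cormode and A. McGregor. A near-optimal algorithm for estimating the entropy of a stream. *ACM Trans. Algorithms*, 6(3), 2010. Preliminary version in *SODA*, 2007.

[4] A. Chakrabarti, K. Do Ba and S. Muthukrishnan. Estimating entropy and entropy norm on data streams. Version of April 19, 2006.

[5] A. Chakrabarti and S. Kale. Strong fooling sets for multi-player communication with applications to deterministic estimation of stream statistics. *FOCS*, 2016.

[6] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 41(5), 2012.

[7] P. Clifford and I. A. Cosma. A simple sketching algorithm for entropy estimation. arXiv:0908.3961, 2009.

[8] C. Estan and G. Varghese. New directions in traffic measurement and accounting: Focusing on the elephants, ignoring the mice. *ACM Trans. Comput. Syst.*, 21(3), 2003.

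[9] W. Feng, Y. Xu, L. Li, G. Guo and S. Lin. Exponential quantum space advantage for Shannon entropy estimation in data streams. arXiv:2604.18014, 2026.

[10] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

[11] N. J. A. Harvey, J. Nelson and K. Onak. Sketching and streaming entropy via approximation theory. *FOCS*, 2008. arXiv:0804.4138.

[12] R. Jayaram and D. P. Woodruff. Towards optimal moment estimation in streaming and distributed models. arXiv:1907.05816, 2019.

[13] D. M. Kane, J. Nelson and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. *SODA*, 2010.

[14] D. M. Kane, J. Nelson and D. P. Woodruff. An optimal algorithm for the distinct elements problem. *PODS*, 2010.

[15] R. Morris. Counting large numbers of events in small registers. *Commun. ACM*, 21(10), 1978.

[16] N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 12(4), 1992.

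[17] D. P. Woodruff, V. Cohen-Addad, L. Jain, et al. Accelerating scientific research with Gemini: Case studies and common techniques. arXiv:2602.03837, 2026.

[18] D. P. Woodruff, S. Xie and S. Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.
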